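# A Short Proof of Asymptotic Normality for Kernel Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel matching on the propensity score is a standard way to estimate the average treatment effect (ATE) and the average treatment effect on the treated (ATT). Ding, Li, Gao and Ng (2025) state that both estimators are asymptotically normal, with the true or the estimated score, whenever $Nh\to\infty$ and $Nh^4=O(1)$. We give an elementary proof over this whole bandwidth range, with the same biases and variances. It uses no functional derivatives, U-statistics, empirical processes or derivatives of the kernel. We also show that the printed hypotheses are insufficient when $h=N^{-a}$ with $1/2<a<1$. For bandwidths of smaller order than $N^{-1/2}$ we therefore add a tail condition, which the Gaussian and Epanechnikov kernels satisfy. The moment and first-step regularity conditions are made explicit.

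## 1 Introduction

In observational studies, treatment effects are often estimated by imputing each unit's missing outcome from similar units in the other arm. Under unconfoundedness, similarity can be measured by the propensity score alone (Rosenbaum and Rubin, 1983). Kernel matching imputes by a Nadaraya–Watson average over that score.

Two features complicate its theory. The weights have random denominators, which may be small, and they react sharply to errors in the estimated score. Heckman, Ichimura and Todd (1998) handle this by trimming and equicontinuity, and Mammen, Rothe and Schienle (2016) by uniform stochastic expansions. For nearest-neighbor matching, Abadie and Imbens (2016) round the maximum likelihood estimator to a grid, as do He and Han (2023) and Galvao, Hounyo and Lu (2026). For caliper matching, Kormos, van der Pas and van der Vaart (2023) split the sample. Trimming, rounding and splitting all change the estimator.

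Ding et al. (2025, Theorems 3.2 and 3.6) state central limit theorems for the unmodified estimator. They compute the Gâteaux derivative of a bandwidth-dependent functional and then expand in the score parameter. This identifies the limit but bounds neither remainder, and Proposition 3.4 below shows that the conclusion can fail under their hypotheses.

This paper has three parts. First, for a known score, we treat separately the units whose denominator is less than half of a deterministic benchmark. These units are rare, and first and second moments suffice for all the others. As in Abadie and Imbens (2006) and Lin and Han (2025), we condition on the design and collect the total weight placed on each outcome.

Second, we deduce the estimated-score theorem from the known-score expansion, with no uniformity in the parameter. The change of measure used by Abadie and Imbens (2016) shows that the remainder is small at most parameter values near the truth. Imputation on a short score interval essentially uses only nearby units. The other units supply enough randomness for the maximum likelihood estimator to miss the exceptional values.

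Third, we give the counterexample just mentioned.

Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. Appendix A proves the theorems and Appendix B constructs the counterexample.

## 2 Basic Notation and the Kernel-matching Estimators

We observe $N$ independent copies of $(X,W,Y)$, where $X\in\mathbb R^d$, $W\in\{0,1\}$ and $Y=Y(W)$. The targets are
$$\tau=E\{Y(1)-Y(0)\},\qquad \tau_t=E\{Y(1)-Y(0)\mid W=1\}.$$
Let $R=\Pr(W=1\mid X)$ be the propensity score, $\pi=E(W)$ and $N_1=\sum_iW_i$.

**Assumption 1.** $W\perp\{Y(0),Y(1)\}\mid X$, $\;\eta\le R\le1-\eta$ for some $\eta>0$, and $E\{Y(w)^2\}<\infty$ for $w=0,1$.

It follows that $W\perp\{Y(0),Y(1)\}\mid R$. Write
$$\bar\mu_w(r)=E\{Y(w)\mid R=r\},\qquad \varepsilon_w=Y(w)-\bar\mu_w(R),\qquad e_1(r)=r,\qquad e_0(r)=1-r.$$
With $K_h(x)=K(x/h)/h$, the imputation from arm $w$ is
$$\hat m_w(r)=\sum_j\omega_j(r)Y_j,\qquad \omega_j(r)=\frac{1\{W_j=w\}K_h(R_j-r)}{\sum_k1\{W_k=w\}K_h(R_k-r)}.$$
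If the denominator is zero, all weight goes to the nearest unit of arm $w$, with ties broken by index. If the arm is empty, an event of vanishing probability, all weights are zero. The estimators are
$$\hat\tau=\frac1N\sum_i(2W_i-1)\{Y_i-\hat m_{1-W_i}(R_i)\},\qquad \hat\tau_t=\frac1{N_1}\sum_iW_i\{Y_i-\hat m_0(R_i)\}.$$

In the model $R=F(X^\top\beta^*)$, put $R_\beta=F(X^\top\beta)$. Matching on $R_\beta$ gives $\hat\tau(\beta)$ and $\hat\tau_t(\beta)$. Let $\hat\beta$ be the maximum likelihood estimator computed from all the pairs $(X_i,W_i)$.

## 3 Asymptotic Properties of the Estimators

**Assumption 2.** $K$ is a symmetric probability density with $\int K^2<\infty$ and $\int|u|^3K(u)\,du<\infty$.

**Assumption 3.** At least one of the following holds.

- (a) $\liminf Nh^2>0$, and $E\{|Y(w)|\mid R\}$ is bounded for $w=0,1$.
- (b) There are $C,c>0$ such that $K(u+v)\le Ce^{-cv}K(u)$ for all $u,v\ge0$.

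Condition (a) allows every kernel in Assumption 2. Condition (b) places no restriction on the bandwidth. It holds for the Gaussian kernel and for every bounded, compactly supported kernel that is nonincreasing in $|u|$.

Let $f$ be the density of $R$ and $g_w=e_wf$. Define
$$b_w=\Big(\frac{\bar\mu_w''}2+\frac{\bar\mu_w'g_w'}{g_w}\Big)\int u^2K(u)\,du,\qquad B_w=E[1\{W\ne w\}\,b_w(R)],$$
with $b_w=0$ where $f=0$. Put $B=B_1-B_0$, $B_t=-B_0/\pi$, and
$$\Omega=\bar\mu_1(R)-\bar\mu_0(R)-\tau+\frac{W\varepsilon_1}{R}-\frac{(1-W)\varepsilon_0}{1-R},$$
$$\Omega_t=\frac1\pi\Big[W\{Y(1)-\bar\mu_0(R)-\tau_t\}-\frac{(1-W)R\,\varepsilon_0}{1-R}\Big].$$

**Theorem 3.1.** Let Assumptions 1–3 hold, and let $f,\bar\mu_0,\bar\mu_1$ be twice continuously differentiable on $(0,1)$. If $Nh\to\infty$ and $Nh^4=O(1)$, then

- (i) $\sqrt N(\hat\tau-\tau-Bh^2)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where $\sigma^2=E\,\Omega^2$;
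- (ii) $\sqrt N(\hat\tau_t-\tau_t-B_th^2)\xrightarrow{d}\mathcal N(0,\sigma_t^2)$, where $\sigma_t^2=E\,\Omega_t^2$.

For the estimated score, the proof of Ding et al. appeals to regularity conditions that it does not list. We use the following.

**Assumption 4.**

- (i) $X$ is bounded and $E(XX^\top)$ is nonsingular. The link $F:\mathbb R\to(0,1)$ is $C^2$ with $F'>0$, and $\hat\beta$ is consistent.
- (ii) $X=(V,U)$, where $V$ is scalar, $\beta_1^*\ne0$, and $V$ has an almost everywhere continuous density given $U$.
- (iii) For $\beta$ near $\beta^*$, the density $f_\beta(r)$ of $R_\beta$ and the regressions $E\{Y(w)\mid R_\beta=r\}$ are $C^2$ in $(r,\beta)$. Also, $E\{|Y(w)|\mid X\}$ is bounded.

Parts (i) and (ii) are essentially conditions of Abadie and Imbens (2016), and consistency is automatic for logit and probit. Part (iii) asks the smoothness in Theorem 3.1 to persist near $\beta^*$; compare Kormos et al. (2023).

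Define
$$\dot p=F'(X^\top\beta^*)X,\qquad s=\frac{(W-R)\,\dot p}{R(1-R)},\qquad \mathcal I=E(ss^\top),\qquad \gamma_w=E\Big\{\frac{\dot p\,\varepsilon_w}{e_w(R)}\Big\},$$
$$a_t=\pi^{-1}E[\dot p\,\{Y(1)-Y(0)-\tau_t\}],\qquad c_t=E(s\,\Omega_t).$$
The vector $\widetilde T(F)$ of Ding et al. is $-(\gamma_0+\gamma_1)^\top$.

**Theorem 3.2.** Under the conditions of Theorem 3.1 and Assumption 4,

- (i) $\sqrt N\{\hat\tau(\hat\beta)-\tau-Bh^2\}\xrightarrow{d}\mathcal N\big(0,\ \sigma^2-(\gamma_0+\gamma_1)^\top\mathcal I^{-1}(\gamma_0+\gamma_1)\big)$;
- (ii) $\sqrt N\{\hat\tau_t(\hat\beta)-\tau_t-B_th^2\}\xrightarrow{d}\mathcal N\big(0,\ \sigma_t^2-c_t^\top\mathcal I^{-1}c_t+a_t^\top\mathcal I^{-1}a_t\big)$.

If $Nh^4\to0$, the bias terms can be dropped from both theorems. Variance corrections of this form appear in Abadie and Imbens (2016); see also Hahn and Ridder (2013).

**Remark 3.3.** The conclusions and the bandwidth range are those of Ding et al., and two derivatives replace their three. We read their statement as including $K\ge0$, finite variances, and smoothness of $f$ across the ends of its support, since their $B$ has no boundary term. They leave the estimator undefined when a denominator vanishes. Assumptions 3 and 4 are additions to the printed statement. The next result shows that some addition is unavoidable, and that the power of $N$ in Assumption 3(a) is sharp.

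**Proposition 3.4.** Let $h=N^{-a}$ with $1/2<a<1$. There are a strictly positive kernel satisfying Assumption 2 and a distribution satisfying Assumption 1, with bounded outcomes and $f,\bar\mu_w\in C^3(\mathbb R)$, such that neither $\sqrt N(\hat\tau-\tau-Bh^2)$ nor $\sqrt N(\hat\tau_t-\tau_t-B_th^2)$ is bounded in probability.

## 4 Concluding Remarks

The known-score theorem follows from moment bounds once the units with small denominators are treated separately. The estimated-score theorem then follows because matching is local in the score, while the likelihood uses the whole sample. We do not claim that Assumptions 3 and 4 are the weakest possible.

## Appendix

## A. Proof of Main Results

### Preliminary

Fix an arm $w$. Write $D=1\{W=w\}$, $e=e_w$, $m=\bar\mu_w$, $g=ef$, $\varepsilon=\varepsilon_w$ and $\hat m=\hat m_w$. Units with $D=1$ are *donors*, the others are *recipients*, and $(R_i,D_i)_{i\le N}$ is the *design*. The constants $C,c>0$ may change from line to line.

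After cutting $m$ off smoothly outside $[\eta,1-\eta]$, both $m$ and $g$ are compactly supported $C^2$ functions on $\mathbb R$. We often use $f\le g/\eta$ and $h^2=O(N^{-1/2})$.

For Theorem 3.1 the sampling law is the true law $P$. For Theorem 3.2 we also allow it to be $P_{\beta_N}$, where $\beta_N=\beta^*+u/\sqrt N$ with $u$ fixed. Here $P_\beta$ keeps the law of $(X,Y(0),Y(1))$ and assigns treatment with probability $R_\beta$. In this subsection $R,f,m,g,b_w$ refer to the sampling law.

By Assumption 4, overlap then holds uniformly, and $m$ and $g$ converge uniformly with two derivatives. Call the limit of $g$ by $g_*$. Where $g_*(r)=0$ we have $g(r)=O(1/N)$, because $\beta^*$ minimizes $\beta\mapsto f_\beta(r)$.

**Kernel averages.** Put $n=N-1$ and
$$\hat g(r)=\frac1n\sum_jD_jK_h(R_j-r),\qquad \hat a(r)=\frac1n\sum_jD_jK_h(R_j-r)\{m(R_j)-m(r)\},$$
$$\bar g=g+\frac1{Nh},\qquad \alpha=gb_w=\big(\tfrac12m''g+m'g'\big)\int u^2K(u)\,du.$$
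Let $E_r$ and $P_r$ condition on $D_1=0$ and $R_1=r$. Under this conditioning $\hat g(r)$ and $\hat a(r)$ are averages of $n$ i.i.d. terms, and
$$\sup_rE_r|\hat g(r)-\bar g(r)|\to0,\qquad \sup_rE_r|\hat a(r)-h^2\alpha(r)|=o(N^{-1/2}).\tag{A.1}$$
Indeed, Taylor's formula gives $E_r\hat g=g+O(h^2)$ and $E_r\hat a=h^2\alpha+o(h^2)$ uniformly, and $\hat g$ has variance $O(1/(Nh))$. The terms of $\hat a$ with $|R_j-r|>\sqrt h$ have total $L^1$ norm at most $Ch^2\int_{hu^2>1}|u|^3K=o(h^2)$. The other terms have total variance at most $CN^{-1}\int_{hu^2\le1}hu^2K^2=o(1/N)$.

**Weighted errors.** If $\Delta_1,\dots,\Delta_N$ are functions of the design, then
$$E(\Delta_j^2\mid R_j)\le C\ \text{ and }\ \frac1N\sum_jE\Delta_j^2\to0\quad\Longrightarrow\quad\sum_j\Delta_j\varepsilon_j=o_p(\sqrt N).\tag{A.2}$$
Given the design, the $\varepsilon_j$ are independent and centered, and the law of $\varepsilon_j$ depends only on $R_j$. Hence, for every $M$,
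$$\frac1NE\Big(\sum_j\Delta_j\varepsilon_j\Big)^2\le\frac{M^2}N\sum_jE\Delta_j^2+CE(\varepsilon^2;|\varepsilon|>M).$$
Let $N\to\infty$ and then $M\to\infty$, using $|\varepsilon|\le|Y(w)|+C$.

**The expansion.** For an interval $J$, define
$$I_i=(1-D_i)1\{R_i\in J\},\qquad \lambda_i=D_i1\{R_i\in J\}\frac{1-e(R_i)}{e(R_i)},\qquad \chi=1\{\hat g\ge\bar g/2\}.$$
Let $B_w(J)$ be the value of $E\{I_1b_w(R_1)\}$ under $P$. The two lemmas below assume the conditions of Theorem 3.1, although the first does not use Assumption 3.

**Lemma A.1.** $\displaystyle\sum_iI_i\chi(R_i)\{\hat m(R_i)-m(R_i)\}=\sum_j\lambda_j\varepsilon_j+Nh^2B_w(J)+o_p(\sqrt N)$.

*Proof.* Let $\rho=\bar g/\hat g$ where $\chi=1$, and $\rho=0$ elsewhere. Then $0\le\rho\le2$, and by (A.1), $E_r|\rho(r)-1|\to0$ wherever $g_*(r)>0$. The left side equals
$$\sum_iI_i\frac{\rho\,\hat a}{\bar g}(R_i)+\sum_j\Lambda_j\varepsilon_j,\qquad \Lambda_j=\frac{D_j}n\sum_iI_i\,\rho(R_i)\frac{K_h(R_j-R_i)}{\bar g(R_i)}.$$

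*First sum.* By (A.1) and dominated convergence, noting that $\alpha\to0$ where $g_*=0$,
$$E\,I_1\Big|\frac{\rho\,\hat a}{\bar g}-h^2b_w\Big|(R_1)\le C\int_0^1\Big\{E_r|\hat a-h^2\alpha|+h^2|\alpha|\,E_r\Big|\frac{\rho g}{\bar g}-1\Big|\Big\}dr=o(N^{-1/2}).$$
Since $g\ge0$, Taylor's formula gives Glaeser's inequality $g'^2\le2g\sup|g''|$, so $E\,b_w(R)^2\le C$. By Chebyshev's inequality, $N^{-1}\sum_iI_ib_w(R_i)\to B_w(J)$ in probability. The first sum is therefore $Nh^2B_w(J)+o_p(\sqrt N)$.

*Second sum.* Let $\tilde\Lambda_j$ be $\Lambda_j$ with $\rho$ replaced by $1$. Given $D_1=1$ and $R_1=r$, $\tilde\Lambda_1$ is an i.i.d. average with
$$\text{mean}=\int K(u)\frac{1_J(1-e)f}{\bar g}(r+hu)\,du,\qquad \text{variance}\le C\int\frac{K(u)^2\,du}{Nh\,\bar g(r+hu)}.$$
Both are bounded. If $g_*(r)>0$ and $r\notin\partial J$, dominated convergence shows that they tend to $\lambda_1$ and $0$. Thus $E(\tilde\Lambda_1^2\mid R_1)\le C$ and $E(\tilde\Lambda_1-\lambda_1)^2\to0$.

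Summing over donors cancels the random denominator:
$$\sum_j|\Lambda_j-\tilde\Lambda_j|\le\sum_iI_i\Big|\chi-\frac{\hat g}{\bar g}\Big|(R_i)\le\sum_iI_i\Big|1-\frac{\hat g}{\bar g}\Big|(R_i).$$
So $E|\Lambda_1-\tilde\Lambda_1|\to0$, by symmetry and (A.1). Since $0\le\Lambda_1\le2\tilde\Lambda_1$, the variables $\Lambda_1^2$ are uniformly integrable, and $E(\Lambda_1-\lambda_1)^2\to0$. Now apply (A.2) to $\Delta_j=\Lambda_j-\lambda_j$. ∎

**Lemma A.2.** $\displaystyle\sum_iI_i\{1-\chi(R_i)\}\{\hat m(R_i)-m(R_i)\}=o_p(\sqrt N)$.

*Proof.* Let $\nu=N^{-1/2}+(Nh)^{-1}$, and choose $M$ with $\int\min(K,M)\ge0.9$. Replacing $K$ by $\min(K,M)$ lowers $\hat g(r)$ to an average of i.i.d. terms in $[0,M/h]$ with mean at least $0.9g(r)-Ch^2$. This mean exceeds $3\bar g(r)/4$ once $g(r)/\nu$ exceeds a constant.

Chernoff's bound and $Nh\ge1/\nu$ therefore give $P_r\{\chi(r)=0\}\le Ce^{-cg(r)/\nu}$ for all $r$. At each $r$, the ratio $g(r)/\nu$ tends to $0$ or $\infty$. By dominated convergence,
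$$\kappa:=E\,I_1\{1-\chi(R_1)\}\le C\int_0^1ge^{-cg/\nu}\,dr=o(\nu).$$

*Under Assumption 3(a).* Given the design, each imputation error has bounded absolute mean. The sum thus has $L^1$ norm $O(N\kappa)$, which is $o(\sqrt N)$ because $\nu=O(N^{-1/2})$.

*Under Assumption 3(b).* If donor $k$ is at least as close to $r$ as donor $j$, then
$$\omega_j(r)\le C\exp\{-c(|R_j-r|-|R_k-r|)/h\}.\tag{A.3}$$
This also holds when the denominator vanishes. Split each $Y_j$ into $m(R_j)$ and $\varepsilon_j$.

Let $\delta_i$ be the distance from $R_i$ to the nearest other donor, or $1$ if there is none. By (A.3), for a recipient $i$,
$$\sum_j\omega_j(R_i)|m(R_j)-m(R_i)|\le C(\delta_i+h\log N).$$
Cover $[0,1]$ by disjoint intervals of length $x\le1$, with probabilities $p_l$. Then $\Pr(\delta_1>x)\le\sum_lp_l(1-\eta p_l)^n\le C/(Nx)$, so $E\delta_1^2\le C/N$. By Cauchy–Schwarz, the part of the sum involving $m$ has $L^1$ norm at most $C(\sqrt{N\kappa}+N\kappa h\log N)=o(\sqrt N)$.

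The remaining part is $\sum_j\Delta_j\varepsilon_j$, where $\Delta_j=\sum_iI_i\{1-\chi(R_i)\}\omega_j(R_i)$. Here $N^{-1}\sum_jE\Delta_j\le\kappa\to0$. By Cauchy–Schwarz and (A.2), it suffices to show that $E(\Delta_j^3\mid R_1,\dots,R_N)\le C$. We count by cells, in the manner of Devroye and Wagner (1980).

Assumption 3(b) makes $K$ bounded below on some $[0,u_0]$ and gives $K(u)\le Ce^{-c|u|}$. Cut the line into cells of length $u_0h$, numbered so that $R_j$ lies in cell $0$. Let cell $l$ contain $n_l$ units, of which $M_l$ are donors. Let $L_l$ count the recipients outside cell $l$ that no donor separates from it.

A recipient in a cell $l$ with $M_l\ge1$ gives $j$ weight at most $Ce^{-c|l|}/M_l$. For a recipient in a cell without donors, let $k$ be the first donor on the way to $R_j$, possibly $j$ itself, and let $l$ be the cell of $k$. This recipient is counted in $L_l$, and by (A.3) it gives $j$ weight at most $Ce^{-c|l|}$. Hence
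$$\Delta_j\le C\sum_le^{-c|l|}\Big(\frac{n_l}{1+M_l}+L_l\Big).$$
Given the scores, units are donors independently, each with probability at least $\eta$. So $L_l$ is a sum of two run lengths with geometric tails. Also $n_l/(1+M_l)\le2/\eta$ except with probability at most $e^{-\eta n_l/8}$, by Chernoff's bound. Both terms have bounded third moments, and Minkowski's inequality finishes the proof. ∎

Adding the two lemmas gives
$$Q_J:=\sum_iI_i\hat m(R_i)=\sum_i\phi_{J,i}+Nh^2B_w(J)+o_p(\sqrt N),\qquad \phi_{J,i}=I_im(R_i)+\lambda_i\varepsilon_i.\tag{A.4}$$

### Proof of Theorem 3.1 (i)

Take $J=[0,1]$ in (A.4) and add $\sum_iD_iY_i$. The observed and imputed values of $Y(w)$ then sum to
$$\sum_i\Big\{m(R_i)+\frac{D_i\varepsilon_i}{e(R_i)}\Big\}+Nh^2B_w+o_p(\sqrt N).$$
Subtracting arm $0$ from arm $1$ gives $N(\hat\tau-\tau-Bh^2)=\sum_i\Omega_i+o_p(\sqrt N)$. The central limit theorem applies. ∎

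### Proof of Theorem 3.1 (ii)

For $w=0$ and $J=[0,1]$, (A.4) gives $N_1(\hat\tau_t-\tau_t)=\pi\sum_i\Omega_{t,i}-Nh^2B_0+o_p(\sqrt N)$. Since $N_1/N\to\pi$ and $Nh^2=O(\sqrt N)$, we obtain $N(\hat\tau_t-\tau_t-B_th^2)=\sum_i\Omega_{t,i}+o_p(\sqrt N)$. The central limit theorem applies again. ∎

### Preliminary for the estimated score

From now on, $R=R_{\beta^*}$ and probabilities refer to $P$. The likelihood score of one unit is $\psi_W(X^\top\beta)X$, where $\psi_1=F'/F$ and $\psi_0=-F'/(1-F)$. It is continuously differentiable and $X$ is bounded. Consistency and the mean value theorem, applied to the likelihood equation, give the usual expansion
$$\hat u:=\sqrt N(\hat\beta-\beta^*)=\mathcal I^{-1}N^{-1/2}\sum_is_i+o_p(1).\tag{A.5}$$

Call a jointly measurable random function $G_N(\beta)$ *negligible* if $G_N(\beta^*+u/\sqrt N)=o_p(\sqrt N)$ for each fixed $u$. The next lemma combines Doeblin–Nummelin splitting (see Bally and Caramellino, 2016) with conditioning on all but finitely many Gaussian directions (see Davydov, Lifshits and Smorodina, 1998).

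**Lemma A.3.** Let $A$ be a finite union of intervals such that $E(XX^\top;R\notin A)$ is nonsingular. If $G_N$ is negligible and depends only on the units with $R_i\in A$, then $G_N(\hat\beta)=o_p(\sqrt N)$.

*Proof.* *Step 1: extract Gaussian variables on which $G_N$ does not depend.* Let $q$ be the density of $V$ given $(U,W)$. It is almost everywhere continuous. Cut the $v$-axis into intervals of length $\delta$, and on each let $q_\delta$ be the essential infimum of $q\,1\{R\notin A\}$. Using independent coins, declare each unit *free* with probability $q_\delta(V)/q(V)$. Free units have $R\notin A$, and this probability tends to $1\{R\notin A\}$ almost surely as $\delta\to0$.

Given that a unit is free, and given $U$, $W$ and the left endpoint $V_0$ of its interval, $V$ is uniform on that interval. So $V=V_0+\delta\Phi(\xi)$, where $\xi$ is standard normal with distribution function $\Phi$. Let $\Theta$ record whether the unit is free, together with $(V_0,U,W)$ if it is and $(X,W,Y)$ if it is not. Give each non-free unit an independent standard normal $\xi$. Then the $\xi_i$ are independent of the $\Theta_i$, and $G_N$ depends only on the $\Theta_i$.

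Write the likelihood score as $s(\beta,\Theta,\xi)$, and put
$$k_i=E\{\partial_\xi s(\beta^*,\Theta_i,\xi_i)\mid\Theta_i\},\qquad\Sigma=E(k_1k_1^\top).$$
By uniform continuity of $\partial_vs$, as $\delta\to0$,
$$\delta^{-2}\Sigma\to\{E\Phi'(\xi)\}^2\,E(\partial_vs\,\partial_vs^\top;R\notin A).$$

This limit is nonsingular. Indeed, a null vector $z$ satisfies $\beta_1^*\psi_W'\,z^\top X+\psi_Wz_1=0$ almost surely on $\{R\notin A\}$, and by overlap it does so for both values of $W$. Divide by $\psi_W$ and subtract the two equations. Since
$$\frac{\psi_0'}{\psi_0}-\frac{\psi_1'}{\psi_1}=\frac{F'}{F(1-F)}>0,$$
we get $z^\top X=0$ on $\{R\notin A\}$, so $z=0$. Fix $\delta$ small enough that $\Sigma$ is nonsingular.

*Step 2: regress $\xi_i$ on $k_i$.* The matrix $\Sigma_N=N^{-1}\sum_ik_ik_i^\top$ converges to $\Sigma$, so we may assume it is invertible. Least squares gives $\xi_i=\xi_i^\perp+k_i^\top T/\sqrt N$, with residuals $\xi_i^\perp$. Given $\mathcal F=\sigma(\Theta_i,\xi_i^\perp:i\le N)$, the vector $T$ is $\mathcal N(0,\Sigma_N^{-1})$. It is therefore $O_p(1)$, and its conditional density is bounded because the $k_i$ are. The function
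$$H(u,t)=N^{-1/2}\sum_is\big(\beta^*+u/\sqrt N,\ \Theta_i,\ \xi_i^\perp+k_i^\top t/\sqrt N\big)$$
is $\mathcal F$-measurable, and the likelihood equation reads $H(\hat u,T)=0$.

Fix $M$ and restrict to $|u|,|t|\le M$. The derivative $\partial_uH$ is bounded. The arguments of $s$ differ from $(\beta^*,\Theta_i,\xi_i)$ by $O_p(N^{-1/2})$, uniformly in $i$, $u$ and $t$. Uniform continuity and the law of large numbers thus give $\partial_tH\to\Sigma$ in probability, uniformly in $(u,t)$. On an $\mathcal F$-measurable event of probability tending to one, any two zeros $(u,t)$ and $(u',t')$ of $H$ then satisfy
$$c|t-t'|\le|H(u,t)-H(u,t')|=|H(u',t')-H(u,t')|\le C|u-u'|.\tag{A.6}$$

*Step 3: compare volumes.* For $\epsilon>0$, consider the $\mathcal F$-measurable set
$$S=\{u:|u|\le M,\ |G_N(\beta^*+u/\sqrt N)|>\epsilon\sqrt N\}.$$
By Fubini's theorem and negligibility, $E\operatorname{vol}(S)\to0$. By (A.6), the points $|t|\le M$ with $H(u,t)=0$ for some $u\in S$ form a Lipschitz image of a subset of $S$. Their outer volume is at most $C\operatorname{vol}(S)$. Conditioning on $\mathcal F$ gives
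$$\Pr(\hat u\in S,\ |T|\le M)\le C\,E\operatorname{vol}(S)+o(1)\to0.$$
Since $\hat u$ and $T$ are $O_p(1)$, letting $M\to\infty$ completes the proof. ∎

### Proof of Theorem 3.2 (i)

Write $Q_J(\beta)$, $\phi_{J,i}(\beta)$ and $m_\beta$ for the quantities in (A.4) built from $R_\beta$. Let $\Gamma_J(\beta)=E\{\phi_{J,1}(\beta)-\phi_{J,1}(\beta^*)\}$, and define the remainder
$$G_J(\beta)=Q_J(\beta)-\sum_i\phi_{J,i}(\beta^*)-N\Gamma_J(\beta)-Nh^2B_w(J).$$

*Step 1: $G_J$ is negligible.* For one observation,
$$E_\beta\Big(\frac{dP}{dP_\beta}\Big)^2=1+E\frac{(R-R_\beta)^2}{R_\beta(1-R_\beta)}\le1+C|\beta-\beta^*|^2.$$
By Cauchy–Schwarz, every sample event $\mathcal E$ satisfies $P(\mathcal E)\le e^{C|u|^2}P_{\beta_N}(\mathcal E)^{1/2}$. So the expansion (A.4) of $Q_J(\beta_N)$ also holds under $P$.

By dominated convergence, $\phi_{J,1}(\beta_N)\to\phi_{J,1}(\beta^*)$ in $L^2(P)$. Chebyshev's inequality then gives $\sum_i\{\phi_{J,i}(\beta_N)-\phi_{J,i}(\beta^*)\}=N\Gamma_J(\beta_N)+o_p(\sqrt N)$, as required.

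*Step 2: $G_J(\hat\beta)=o_p(\sqrt N)$ for short $J$.* Partition $[0,1]$ into intervals of length $\ell$. Since $X$ and $f$ are bounded, we can take $\ell$ so small that Lemma A.3 applies to every union of at most four of them. Let $J$ be one interval, and let $A$ be its union with its neighbors. We need only consider $\beta$ with $|R_\beta-R|<\ell/2$. Then $R_\beta\in J$ implies $R\in A$.

Let $\theta(\beta)$ be the total weight that $Q_J(\beta)$ places on donors with $R_j\notin A$. Choose a smooth $\zeta\ge0$ that vanishes on $J$ and equals $1$ at distance at least $\ell/2$ from $J$. Apply (A.4) under $P_{\beta_N}$ to the artificial outcome $\zeta(R_{\beta_N})$, for which $m=\zeta$ and $\varepsilon=0$. The left side is at least $\theta(\beta_N)$, and both main terms on the right vanish. By the change of measure in Step 1, $\theta$ is negligible.

For each interval $J'$ of the partition, let $\theta^{J'}$ be the same total weight, computed using only the units with $R_i\in A\cup J'$. Discarding donors merely renormalizes a recipient's remaining weights, unless they were all zero. Hence
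$$\theta^{J'}\le\theta\le\sum_{J''}\theta^{J''}.$$
By the first inequality, each $\theta^{J'}$ is negligible. Lemma A.3 and the second inequality then give $\theta(\hat\beta)=o_p(\sqrt N)$.

Let $G_J^A$ be $G_J$ with $Q_J$ computed using only the units with $R_i\in A$. This changes the weights by at most $2\theta$ in total absolute value. Since $E\{|Y(w)|\mid X\}$ is bounded,
$$E\big\{|G_J-G_J^A|\ \big|\ (X_i,W_i)_{i\le N}\big\}\le C\theta,$$
both at $\beta_N$ and at $\hat\beta$. Thus $G_J^A$ is negligible. It depends only on the units with $R_i\in A$, so Lemma A.3 gives $G_J^A(\hat\beta)=o_p(\sqrt N)$. The same bound follows for $G_J(\hat\beta)$.

*Step 3: compute the drift.* Summing over the partition and using unconfoundedness,
$$\begin{aligned}\sum_J\Gamma_J(\beta)&=E\Big[m_\beta(R_\beta)+\frac{D\{Y-m_\beta(R_\beta)\}}{e(R_\beta)}\Big]-E\,Y(w)\\&=E\Big[\frac{e(R)-e(R_\beta)}{e(R_\beta)}\{Y(w)-m_\beta(R_\beta)\}\Big]\\&=(1-2w)\,\gamma_w^\top(\beta-\beta^*)+o(|\beta-\beta^*|),\end{aligned}$$
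where the last line follows by dominated convergence. Subtracting $G_J(\beta^*)$ from $G_J(\hat\beta)$ and summing over $J$ yields
$$Q_{[0,1]}(\hat\beta)-Q_{[0,1]}(\beta^*)=(1-2w)\sqrt N\,\gamma_w^\top\hat u+o_p(\sqrt N).\tag{A.7}$$
With (A.5) and the proof of Theorem 3.1 (i), this gives
$$\sqrt N\{\hat\tau(\hat\beta)-\tau-Bh^2\}=N^{-1/2}\sum_i\{\Omega_i-(\gamma_0+\gamma_1)^\top\mathcal I^{-1}s_i\}+o_p(1).$$
We have $E(s\mid X)=0$, $Ws=W\dot p/R$ and $(1-W)s=-(1-W)\dot p/(1-R)$. Therefore $E(s\Omega)=\gamma_0+\gamma_1$, and the summands have the stated variance. ∎

### Proof of Theorem 3.2 (ii)

The same identities for $s$ give
$$\pi c_t=E[\dot p\{Y(1)-\bar\mu_0(R)-\tau_t\}]+E\Big\{\frac{R\,\dot p\,\varepsilon_0}{1-R}\Big\}=\pi a_t+\gamma_0.$$
Combining (A.7) for $w=0$ with (A.5) and the proof of Theorem 3.1 (ii),
$$\sqrt N\{\hat\tau_t(\hat\beta)-\tau_t-B_th^2\}=N^{-1/2}\sum_i\{\Omega_{t,i}+(a_t-c_t)^\top\mathcal I^{-1}s_i\}+o_p(1).$$
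The summands have variance $\sigma_t^2-c_t^\top\mathcal I^{-1}c_t+a_t^\top\mathcal I^{-1}a_t$. ∎

## B. A Counterexample for Small Bandwidths

### Proof of Proposition 3.4

Choose an integer $q\ge4$ with $a-(1-a)/q>1/2$. Let $X=R$ have density proportional to $\{(r-\frac14)(\frac34-r)\}_+^q$. Let $Y(1)=0$ and $Y(0)=m(R)$, where $m\ge0$ is smooth, nonzero and supported in $[0.4,0.6]$.

Fix $t\ge1$, and call a treated unit *$t$-isolated* if no control lies within distance $th$ of it. With probability $1-O(Ne^{-cNh})$, no such unit lies in $[0.4,0.6]$.

Many such units lie near $1/4$. Put $x=(Nh)^{-1/q}$. On $[\frac14+x,\frac14+2x]$ the density is of order $1/(Nh)$. Cut this interval into blocks of length $3th$; their number is of order $N^{a-(1-a)/q}\gg\sqrt N$. With probability bounded below, a given block contains exactly one unit, which is treated and lies in its middle third. That unit is $t$-isolated. Changing one observation changes the number of such blocks by at most $2$, so this number has variance $O(N)$ by the Efron–Stein inequality. Hence the number of $t$-isolated units, divided by $\sqrt N$, tends to infinity in probability.

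For integers $1=t_1<t_2<\cdots$ to be chosen, let
$$K(u)\propto\sum_k\epsilon_k1\{|u|\le t_k\},\qquad\epsilon_1=1,\qquad\epsilon_{k+1}=\epsilon_ke^{-t_{k+1}}.$$
This kernel is positive, bounded and symmetric, and has all moments.

Consider $N=t_{k+1}$. All scaled distances $|R_j-R_i|/h$ are at most $t_{k+1}$. On $t_k<|u|\le t_{k+1}$, the unnormalized kernel is constant and at most $2\epsilon_ke^{-N}$. A $t_k$-isolated unit is therefore imputed by the mean of all control outcomes, which converges to a positive constant. Every other treated unit has imputation error at most $C(t_kh+Ne^{-N})$, which is $o(N^{-1/2})$ for fixed $t_k$.

These bounds involve only $t_k$ and $N$. We can thus choose $t_{k+1}$ so large that, at $N=t_{k+1}$,
$$Z_N:=\sum_iW_i\{\hat m_0(R_i)-m(R_i)\}>k\sqrt N$$
with probability at least $1-1/k$. Finally,
$$N\hat\tau=-\sum_im(R_i)-Z_N,\qquad N_1\hat\tau_t=-\sum_iW_im(R_i)-Z_N.$$
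Since $\sqrt Nh^2\to0$, both normalized errors tend to $-\infty$ in probability along this subsequence. ∎
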